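\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{feature}{Characteristic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newenvironment{proof}[1]{\par\noindent{\bf Proof#1: }}{\hfill$\Box$\par\medskip}

\newcommand{\wasa}{\textsc{wasa}}
\newcommand{\Deg}{\mathtt{Deg}}
\newcommand{\len}{\mathit{len}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\begin{document}
\title{Summarising Parts of\\ Bipolar Weighted Argumentation Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When can a part of a bipolar weighted argumentation graph be summarised by a few numbers that determine how it responds to the rest of the graph? We answer this for all semantics on acyclic graphs that are local, conservative and continuous, ignore neutral arguments, and weigh one supporter against one attacker according to their degrees. There are only two cases. In the first, the semantics is a rescaled direct aggregation semantics whose damping factor may depend on the initial plausibility, and two numbers suffice for every part with one input and one output. In the second, some such parts with $n$ arguments need $\Theta(n)$ numbers in every exact summary that is continuous in the initial plausibilities. DF-QuAD, the Euler-based semantics and the quadratic energy model belong to the second case. If indegrees are unrestricted and Neutralisation holds, then every semantics in the second case also simulates Boolean circuits exactly.
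\end{abstract}

\section{Introduction}

Mossakowski and Neuhaus \cite{MN16} designed their direct aggregation semantics for an interactive system, in which a user edits the plausibilities of arguments and watches the acceptability degrees change. At the end of their paper they propose to divide large graphs into boxes, and to substitute for a box some isolated arguments that carry its current degrees.

This substitution is correct for one choice of plausibilities. Once the user edits an argument that feeds into the box, the box has to be opened again. To keep it closed, we need a record of its response to \emph{all} inputs. For direct aggregation such a record is at hand: a block of the propagation matrix of \cite{MN16}, together with a constant vector. Its size depends only on the numbers of inputs and outputs. Which other semantics allow a box of arbitrary size to be summarised by a bounded list of numbers?

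The input/output behaviour of subgraphs has been studied for Dung's semantics \cite{Baroni14}, where there are only finitely many labels. For weighted graphs there is work on approximate merging of arguments \cite{SpArX}, but we know of no treatment of the question above.

Section~\ref{sec:basics} defines boxes and summaries. Section~\ref{sec:characteristics} lists our five assumptions, all of which follow from mandatory characteristics of \cite{MN16}; a semantics that meets them is called \emph{proper}. Section~\ref{sec:affine} studies the \emph{affine} semantics, which generalise direct aggregation, and section~\ref{sec:nonaffine} studies all other proper semantics. Section~\ref{sec:comparison} applies the results to known semantics and discusses related work, and section~\ref{sec:future} names some limitations. The longer proofs are in the appendix.

The main contribution is a gap theorem for proper semantics (Thm.~\ref{thm:gap}). Consider exact, continuous summaries of acyclic boxes with one input, one output and $n$ arguments. Their worst-case length is at most $2$ if the semantics is affine, and $\Theta(n)$ otherwise. So outside the affine family, no method beats the list of all initial plausibilities by more than a constant factor. The theorem assumes no smoothness and no particular form of the update rule, and it holds already for indegree two.

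Two further results concern other ways of shortening a box; both are stated here for proper semantics and unrestricted indegree. Firstly, we determine the locally Lipschitz semantics under which every box is equivalent to a \emph{box} of bounded size (Thm.~\ref{thm:replace}). They exist, but direct aggregation is not among them. Secondly, every non-affine semantics with Neutralisation simulates Boolean circuits exactly, which gives a quadratic lower bound even for approximate descriptions of boxes with logarithmically many inputs (Thm.~\ref{thm:circuits} and Cor.~\ref{cor:bits}).

\section{Basic Concepts}\label{sec:basics}

We fix a real interval $V$ with more than one point as the value space, and write $J$ for its interior. We also fix a neutral value $\nu\in V$ and an indegree bound $\Delta\in\{2,3,\ldots\}\cup\{\infty\}$.

\begin{definition}[Graphs and Semantics]
A weighted attack/support argumentation graph (\wasa) is a triple $\langle\mathcal{A},G,w\rangle$ of a finite list of distinct arguments, a matrix $G$ with entries in $\{-1,0,1\}$, and a vector $w$ of initial plausibilities (or weights) in $V$. Here $g_{ij}=1$ means that $a_j$ supports $a_i$, and $g_{ij}=-1$ that $a_j$ attacks $a_i$. In both cases $a_j$ is a \emph{parent} of $a_i$.

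A \wasa{} is \emph{admissible} if it is acyclic and no argument has more than $\Delta$ parents. A \emph{semantics} assigns a degree $\Deg(a)\in V$ to each argument $a$ of each admissible \wasa.
\end{definition}

A semantics may be defined on cyclic graphs too, but we require nothing of it there. An argument without parents is called a \emph{source}.

\begin{definition}[Box]
A \emph{box} is an admissible \wasa{} with a list of $k$ distinct sources, the \emph{inputs}, whose weights are left open. The other arguments are \emph{inner}, and their number is the \emph{size} of the box. A list of $\ell$ distinct inner arguments is designated as the \emph{outputs}. The \emph{shape} of a box is the box without its weights.

The \emph{transfer function} $V^k\to V^\ell$ of a box maps weights for the inputs to the resulting degrees of the outputs. Two boxes are \emph{equivalent} if they have the same transfer function.
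\end{definition}

\begin{example}\label{ex:football}
In the football example of \cite{MN16}, $bpi$ attacks $wlm$, and both $wlm$ and $mnw$ support $lpl$. Take $mnw$ and $bpi$ as inputs and $lpl$ as output, with $w(wlm)=5$ and $w(lpl)=0$. Direct aggregation with damping factor $2$ gives the transfer function $(x,y)\mapsto\frac52+\frac12x-\frac14y$.
\end{example}

\begin{definition}[Summary]
A \emph{summary of length $N$} for a shape with $n$ inner arguments is a continuous map $\Sigma:V^n\to\R^N$ such that any two weightings $w,w'$ with $\Sigma(w)=\Sigma(w')$ give equivalent boxes. By $\len_{k,\ell}(n)$ we denote the least $N$ such that every shape with $k$ inputs, $\ell$ outputs and size at most $n$ has a summary of length $N$.
\end{definition}

The identity map shows that $\len_{k,\ell}(n)\le n$. The definition is generous: the reader of a summary is told the shape for free, and neither writing nor reading it needs to be computable. Some condition like continuity is necessary, since otherwise all weights could be packed into the digits of one real number.

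\section{Characteristics of Acceptability Semantics}\label{sec:characteristics}

\begin{feature}[Locality]
For all integers $r,s\ge0$ with $r+s\le\Delta$ there is a function
\[F(w;x_1,\ldots,x_r;y_1,\ldots,y_s)\]
from $V^{1+r+s}$ to $V$, symmetric in the $x_i$ and in the $y_j$, which gives the degree of every argument of weight $w$ whose supporters have degrees $x_1,\ldots,x_r$ and whose attackers have degrees $y_1,\ldots,y_s$.
\end{feature}

\begin{feature}[Conservativity]
The degree of a source is its weight.
\end{feature}

\begin{feature}[Continuity]
Each of the functions $F$ is continuous.
\end{feature}

\begin{feature}[Neutrality]
The value of $F$ does not change if an $x_i$ or $y_j$ that equals $\nu$ is deleted.
\end{feature}

The case of one supporter and one attacker will occur so often that we abbreviate
\[m_w(x,y)=F(w;x;y).\]

\begin{feature}[Balance]
For all $w,x\in V$ we have $m_w(x,x)=w$. If $w\in J$, then $m_w(x,y)>w$ for $x>y$, and $m_w(x,y)<w$ for $x<y$.
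\end{feature}

Balance is a two-parent version of principles from \cite{AB18,BRT18}. A semantics is \emph{proper} if it has these five characteristics.

\begin{proposition}\label{prop:proper}
A semantics is proper if, on admissible graphs, it satisfies Anonymity, Independence, Equivalence, Conservativity, Continuity, Neutrality, Neutralisation and Reinforcement in the sense of \cite{MN16}.
\end{proposition}
\begin{proof}{}
By Anonymity and Independence, two graphs can be placed side by side without changing any degree. Equivalence, applied to the union, shows that a degree depends only on the weight and on the multisets of degrees of supporters and attackers. By Conservativity, all possible such data occur at the centre of a star whose other arguments are sources. This gives Locality. Continuity and Neutrality of $F$ follow from their namesakes, applied to stars. Neutralisation and Conservativity give $m_w(y,y)=w$. Reinforcement compares $m_w(x,y)$ with this value, and its exceptions for extreme degrees do not apply if $w\in J$.
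\end{proof}

The next characteristic is a local form of Neutralisation. It is assumed only in section~\ref{sec:circuits}.

\begin{feature}[Neutralisation]
The value of $F$ does not change if an $x_i$ and a $y_j$ with $x_i=y_j$ are both deleted.
\end{feature}

Under a proper semantics, a box inside a larger graph may be exchanged for an equivalent one without changing any degree outside, provided the graph remains admissible. Indeed, the old degrees outside and the evaluation of the new box on the old inputs satisfy the equations of Locality, and on an acyclic graph these have only one solution.

We will describe boxes by formulas. A constant stands for a source. The expression $m_w(f,g)$ stands for a new argument of weight $w$, supported by an argument that computes $f$ and attacked by a different argument that computes $g$. An application of a transfer function stands for a new copy of its box.

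From now on we fix some $e\in J$ and write
\[m=m_e,\qquad \alpha(x)=m(x,e),\qquad\beta(x)=m(e,x).\]
By Balance, $m$ is a test for equality:
\begin{equation}\label{eq:test}
m(x,y)=e\iff x=y.
\end{equation}

\section{Affine Semantics}\label{sec:affine}

\subsection{Definition of Affine Semantics}

\begin{definition}[Affine Semantics]
A proper semantics is \emph{affine} if there are a continuous, strictly increasing $\varphi:V\to\R$ with $\varphi(\nu)=0$ and a continuous $c:V\to[0,\infty)$, positive on $J$, such that
\begin{equation}\label{eq:affine}
\varphi\bigl(F(w;x_1,\ldots,x_r;y_1,\ldots,y_s)\bigr)=\varphi(w)+c(w)\Bigl(\sum_i\varphi(x_i)-\sum_j\varphi(y_j)\Bigr).
\end{equation}
\end{definition}

Thus $\varphi$ is a change of scale, and $1/c(w)$ is the damping factor of an argument of weight $w$.

\begin{example}
Direct aggregation has $V=\R$, $\varphi(x)=x$ and $c=1/d$. Sigmoid direct aggregation has $V=(0,1)$, $\varphi=\sigma^{-1}$ and $c=1/d$. For finite $\Delta$, an affine semantics on $[0,1]$ is given by $\varphi(x)=x-\nu$ and $c(w)=w(1-w)/\Delta$.
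\end{example}

If $\Delta=\infty$, the right-hand side of (\ref{eq:affine}) is unbounded in both directions. In this case $\varphi(V)=\R$, and so $V$ must be open.

\subsection{Properties of Affine Semantics}

\begin{proposition}\label{prop:upper}
Under an affine semantics, the transfer function $T$ of a box with $k$ inputs and $\ell$ outputs satisfies
\[\varphi(T(x))=q+P\varphi(x)\]
for a vector $q$ and an $\ell\times k$ matrix $P$ that depend continuously on the weights. Hence $\len_{k,\ell}(n)\le(k+1)\ell$.
\end{proposition}
\begin{proof}{}
Let $G$ be the matrix of the edges between inner arguments, $H$ that of the edges from the inputs, and $\Lambda$ the diagonal matrix with entries $c(w(a))$. The vector $D$ of inner degrees satisfies $\varphi(D)=\varphi(w)+\Lambda G\varphi(D)+\Lambda H\varphi(x)$. Since $\Lambda G$ is nilpotent,
\[\varphi(D)=\sum_{i=0}^{n-1}(\Lambda G)^i\bigl(\varphi(w)+\Lambda H\varphi(x)\bigr).\]
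The rows of the outputs give $q$ and $P$.
\end{proof}

Whether a semantics is affine can be told from boxes with two inputs.

\begin{definition}[Switch]
A \emph{switch} is a non-constant transfer function $\gamma:V^2\to V$ for which there are $a,b\in V$ such that $\gamma(a,y)=\gamma(x,b)=e$ for all $x,y\in V$.
\end{definition}

Either input of a switch can cut off the influence of the other.

\begin{example}
For DF-QuAD \cite{DFQuAD} and $e=\frac12$ we have $m(x,y)=\frac12+\frac12(x-y)$ and $m_1(x,y)=1-\max(0,y-x)$. Hence
\[m\Bigl(m\bigl(m_1(x,y),m_1(x,0)\bigr),\,m\bigl(m_1(0,y),m_1(0,0)\bigr)\Bigr)=\tfrac12+\tfrac14\min(x,y)\]
is a switch, with $a=b=0$.
\end{example}

\begin{theorem}\label{thm:switch}
For a proper semantics, the following are equivalent.
\begin{enumerate}
\item It is affine.
\item It has no switch.
\item For all $k$ and $p\in V^k$, two transfer functions $V^k\to V$ are equal as soon as they agree at all points that differ from $p$ in at most one coordinate.
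\end{enumerate}
\end{theorem}

The third condition says that a user can learn all about a box by varying one input at a time. The proof, in the appendix, recovers the scale $\varphi$ from this condition.

\section{Semantics that are not Affine}\label{sec:nonaffine}

We would like to combine many switches into one complicated box. The difficulty is that a strongly damped semantics may shrink a signal at every step, while a given switch may ignore small signals. The next lemma shows that a small signal can always be moved to a place where it is noticed.

\begin{lemma}\label{lem:detect}
Let the semantics be proper, let $h:V\to V$ be continuous and non-constant, and let $p\in V$. For every $q\in V\setminus\{p\}$ that is sufficiently close to $p$, there is a $u\in V$ with $h(m_u(q,p))\ne h(u)$.
\end{lemma}
\begin{proof}{}
Choose $u_0<u_1$ in $J$ with $h(u_0)\ne h(u_1)$. Choose $\delta>0$ such that, for $i=0,1$, we have $h(u)\ne h(u_{1-i})$ whenever $|u-u_i|\le\delta$. Put $g(u)=m_u(q,p)$. Since $m_u(p,p)=u$, compactness gives $|g(u)-u|\le\delta$ on $[u_0,u_1]$ for all $q$ close to $p$.

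If $q>p$, then $g(u)-u$ has a positive minimum on $[u_0,u_1]$ by Balance. So the sequence $u_0,g(u_0),g(g(u_0)),\ldots$ reaches $[u_1,u_1+\delta]$. There $h$ differs from $h(u_0)$, so $h$ changes in one of the steps. If $q<p$, start at $u_1$ instead.
\end{proof}

Using the lemma repeatedly, we construct in the appendix a small box whose responses to $r$ different inputs can be tuned independently.

\begin{proposition}\label{prop:cube}
For every proper semantics with a switch there is a constant $K$ with the following property. For each $r\ge1$ there are
\begin{itemize}
\item a box with one input, one output and size at most $Kr$, in which $r$ inner sources have variable weights $\theta=(\theta_1,\ldots,\theta_r)$, with transfer function $T_\theta$,
\item points $z_1,\ldots,z_r\in V$ and non-empty open intervals $U_1,\ldots,U_r$, and
\item a product $Q\subseteq V^r$ of non-degenerate compact intervals,
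\end{itemize}
such that for every $j$:
\begin{enumerate}
\item $T_\theta(z_j)$ depends only on $\theta_1,\ldots,\theta_j$;
\item of the two faces of $Q$ on which $\theta_j$ is extreme, $T_\theta(z_j)$ lies below $U_j$ on all of one and above $U_j$ on all of the other.
\end{enumerate}
\end{proposition}

\subsection{The Length of Summaries}

We use the Borsuk--Ulam theorem (see \cite{Matousek}) in the way familiar from nonlinear approximation \cite{DHM}.

\begin{fact}\label{fact:BU}
If $N<r$, every continuous map from the unit sphere of $\R^r$ to $\R^N$ takes the same value at some pair of antipodal points.
\end{fact}

\begin{theorem}[Gap Theorem]\label{thm:gap}
Let the semantics be proper and $2\le\Delta\le\infty$.
\begin{enumerate}
\item If it is affine, then $\len_{1,1}(n)\le2$ for all $n$.
\item Otherwise there is a constant $K$ such that $\lfloor n/K\rfloor\le\len_{1,1}(n)\le n$ for all $n$.
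\end{enumerate}
\end{theorem}
\begin{proof}{}
The first part follows from Prop.~\ref{prop:upper}. For the second, Thm.~\ref{thm:switch} provides a switch. Apply Prop.~\ref{prop:cube} with $r=\lfloor n/K\rfloor$, which we may assume to be positive. Suppose that the resulting shape has a summary of length $N<r$, and regard the summary as a function of $\theta$.

Radial projection from the centre of $Q$ identifies the boundary of $Q$ with the sphere. By Fact~\ref{fact:BU}, two boundary points $\theta,\theta'$ that are symmetric about the centre have the same summary. They lie on opposite faces, say in direction $j$. Thus $T_\theta(z_j)\ne T_{\theta'}(z_j)$, although the two boxes should be equivalent.
\end{proof}

\subsection{Replacement by Smaller Boxes}

A user may prefer a small graph to a list of numbers. A semantics has \emph{bounded replacement} if for all $k,\ell\ge1$ there is an $N$ such that every box with $k$ inputs and $\ell$ outputs is equivalent to a box of size at most $N$. The new box may have any shape, and it need not depend continuously on the old one. We call a proper semantics \emph{locally Lipschitz} if each function $F$ is locally Lipschitz in all its variables.

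\begin{theorem}\label{thm:replace}
Let the semantics be proper and locally Lipschitz.
\begin{enumerate}
\item If it is not affine, there is a constant $K$ such that for every $r\ge1$ some box with one input, one output and size at most $Kr$ is not equivalent to any box of size less than $r$.
\item If $\Delta=\infty$, it has bounded replacement iff it is affine with an unbounded function $c$. In that case size $(2k+2)\ell$ suffices.
\end{enumerate}
\end{theorem}
\begin{proof}{}
1. Use Thm.~\ref{thm:switch} and Prop.~\ref{prop:cube}. Choosing $\theta_1,\ldots,\theta_r$ in turn by the intermediate value theorem, we see that $(T_\theta(z_1),\ldots,T_\theta(z_r))$ takes every value in $U_1\times\cdots\times U_r$. For a shape of size $n<r$, the vector of outputs at $z_1,\ldots,z_r$ is a locally Lipschitz function of $n$ weights, so its range has measure zero in $\R^r$. Up to renaming there are finitely many such shapes. Hence they miss some point of $U_1\times\cdots\times U_r$.

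2. By the first part we may assume that the semantics is affine. Suppose $c\le M$. In a box with one input $x$, every $\varphi(\Deg(a))$ is an affine function of $\varphi(x)$. By induction along a topological order, the absolute slopes of the input and of the first $i$ inner arguments sum to at most $(1+M)^i$. So boxes of bounded size have bounded slope. Now let the input support $r$ arguments that all support the output, and let all weights be $e$. This box has slope $r\,c(e)^2$, so bounded replacement fails.

Suppose that $c$ is unbounded. Since $c(V)$ is an interval, every real number is a difference of two values of $c$. Let a box be given, with $q$ and $P$ as in Prop.~\ref{prop:upper}. For each output take a new argument $o$ of weight $e$. For each input $i$ with $P_{oi}\ne0$, choose $u,u'$ with $c(e)(c(u)-c(u'))=P_{oi}$. Add two arguments of weights $u$ and $u'$, both supported by $i$, of which the first supports $o$ and the second attacks $o$. Finally add a source that supports $o$. As $\varphi(V)=\R$, its weight can be chosen so that the constant term is $q_o$.
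\end{proof}

The last construction connects an input to an output only if the original box does, so it creates no cycles in a surrounding graph. An example of a semantics with bounded replacement is $V=\R$, $\varphi(x)=x$, $c(w)=1+w^2$.

\begin{example}
Under direct aggregation with an integer $d\ge2$, a chain of $n$ supports has slope $d^{-n}$. The slope of any smaller box is an integer multiple of $d^{-(n-1)}$. So the chain is summarised by two numbers, but it is not equivalent to any smaller box.
\end{example}

\subsection{Circuits and Approximate Descriptions}\label{sec:circuits}

The transfer functions in Prop.~\ref{prop:cube} may differ only slightly. If indegrees are unrestricted, Neutralisation allows us to add up small differences, and even to reach a prescribed value exactly.

\begin{theorem}\label{thm:circuits}
Let $\Delta=\infty$, and let the semantics be proper, not affine, and satisfy Neutralisation. Then there are a value $e'\ne e$ and a finite set $W\subseteq V$ containing $e$ and $e'$ such that, with $e$ read as false and $e'$ as true:
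\begin{enumerate}
\item every Boolean circuit with $n\ge1$ gates (binary AND and NOT) is computed exactly by a box of size $O(n)$ with weights in $W$;
\item for $\kappa\ge1$, every Boolean function of $2\kappa$ variables is computed exactly by a box of size $O(2^\kappa)$ with weights in $W$.
\end{enumerate}
\end{theorem}

By contrast, no affine semantics computes AND on any two values: an affine function that takes one value at three corners of a rectangle takes it at the fourth.

\begin{corollary}\label{cor:bits}
Under the assumptions of Thm.~\ref{thm:circuits}, the following hold.
\begin{enumerate}
\item There is an $\varepsilon>0$ such that any encoding of boxes by bit strings, where the string alone determines the transfer function up to error $\varepsilon$, uses $\Omega(n^2)$ bits for some box of size at most $n$ with $O(\log n)$ inputs and one output.
\item It is P-hard to decide whether two arguments of an acyclic \wasa{} with weights in $W$ have the same degree.
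\end{enumerate}
\end{corollary}
\begin{proof}{}
Take $\varepsilon=|e'-e|/3$ and $N=2^\kappa$. The $2^{N^2}$ Boolean functions of $2\kappa$ variables have boxes of size $O(N)$, which must receive distinct strings. One of these strings has length at least $N^2$. The second part follows from the P-hardness of circuit evaluation \cite{Ladner}: fix the inputs, and compare the output with a source of weight $e'$.
\end{proof}

For weights in $W$ the bound in the first part is optimal, because the whole box can be written down in $O(n^2)$ bits.

\section{Comparison to previous work}\label{sec:comparison}

\subsection{Semantics from the Literature}

Table~\ref{tab:semantics} lists bipolar semantics on $[0,1]$. Each computes a degree as $\iota_w(t)$, where $t$ is the aggregated support minus the aggregated attack \cite{MN18}. Aggregation is by the sum, by the maximum or, for DF-QuAD, by $1-\prod_i(1-x_i)$. In all three cases $m_w(x,y)=\iota_w(x-y)$. The formulas show that these semantics are proper, with $\nu=0$, and locally Lipschitz. For recursive damped aggregation we assume $\Delta\le d$, so that degrees stay in $[0,1]$.

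\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|c|c|}\hline
Semantics & Aggregation & $\iota_w(t)$, $t\le0$ & $\iota_w(t)$, $t\ge0$\\\hline\hline
Recursive sigmoid \cite{MN16} & sum & $\frac{w}{1-t}$ & $\frac{w+t}{1+t}$\\\hline
Recursive damped \cite{MN16} & sum & $w+w\frac td$ & $w+(1-w)\frac td$\\\hline
Damped dogged, logistic \cite{MN16} & sum & \multicolumn{2}{c|}{$\frac{w\exp(t/d)}{1-w+w\exp(t/d)}$}\\\hline
DF-QuAD \cite{DFQuAD} & product & $w+wt$ & $w+(1-w)t$\\\hline
Euler-based \cite{AB18,MN18} & sum or max & \multicolumn{2}{c|}{$1-\frac{1-w^2}{1+w\exp(t)}$}\\\hline
Quadratic energy \cite{Potyka18} & sum & $w-\frac{wt^2}{1+t^2}$ & $w+\frac{(1-w)t^2}{1+t^2}$\\\hline
\end{tabular}
\caption{Proper semantics that are not affine.}\label{tab:semantics}
\end{table}

\begin{corollary}
None of the semantics in Table~\ref{tab:semantics} is affine. Thus each has $\len_{1,1}(n)=\Theta(n)$ and lacks bounded replacement, already for $\Delta=2$.
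\end{corollary}
\begin{proof}{}
If (\ref{eq:affine}) holds, then $\varphi(\iota_e(x-y))=\varphi(e)+c(e)(\varphi(x)-\varphi(y))$. So $\varphi(x)-\varphi(y)$ depends only on $x-y$. Hence $\varphi$ preserves midpoints and, being continuous, is an affine function. By (\ref{eq:affine}), every $\iota_w$ is then an affine function on $[-1,1]$. This is false in every row for $w=\frac14$.
\end{proof}

The sum-based semantics satisfy Neutralisation. So Thm.~\ref{thm:circuits} applies to all of them except recursive damped aggregation, which needs a bound on the indegree.

\subsection{Related Results and Methods}

Boxes and their equivalence adapt ideas of Baroni et al.\ \cite{Baroni14} to weighted graphs. Ayoobi et al.\ \cite{SpArX} shrink graphs that represent neural networks by clustering arguments. Their method is approximate and uses weights on edges.

The link between argumentation graphs and neural networks is due to Potyka \cite{Potyka21}. For networks with the activation function $\tanh$, the input/output map is known to determine the parameters up to symmetries, under non-degeneracy conditions \cite{Sussmann,Fefferman}. Networks with a non-affine activation function are universal approximators under mild assumptions \cite{KidgerLyons}. Those results rely on weighted sums with adjustable real coefficients. Here edges carry only a sign, the aggregation is arbitrary, and the scale in which the exceptional semantics are affine has to be found in the proof.

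Direct aggregation is a signed form of Katz centrality, which has been axiomatised in \cite{DZ17,WS18}. Those axiom systems refer to addition of values. Neither properness nor the length of summaries does; both are invariant under continuous increasing changes of scale.

The alternative between affine behaviour and the presence of something like a switch comes from universal algebra. The absence of switches is a form of the term condition of commutator theory \cite{FreeseMcKenzie}, and $m$ plays a role similar to that of a subtraction term \cite{Ursini}. Building arbitrary functions from nested commutators goes back to Maurer and Rhodes \cite{MaurerRhodes}. For o-minimal structures, Peterzil and Starchenko \cite{PS98} prove a related local trichotomy. We borrow these ideas but none of the theorems, since our functions are merely continuous and $m$ need not satisfy $m(x,e)=x$.

\section{Conclusion and Future work}\label{sec:future}

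Among proper semantics, exact continuous summaries of bounded length exist precisely for the affine ones, where a propagation matrix provides them. For every other proper semantics their worst-case length is linear in the size of the box.

Three questions remain. Firstly, our bound for approximate descriptions needs Neutralisation, unrestricted indegree and several inputs. We do not know the optimal length of approximate summaries for strongly damped semantics. Secondly, the boxes in our lower bounds use arguments that influence several others, so the results do not settle the case of trees. Thirdly, for finite $\Delta$ we have not determined which affine semantics have bounded replacement.

\appendix
\section*{Omitted proofs}

The proof of Thm.~\ref{thm:switch} uses Acz\'el's characterisation of quasi-arithmetic means \cite{Aczel}; see also \cite[pp.~287--291]{AD89}.

\begin{fact}\label{fact:aczel}
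Let $*:V^2\to V$ be continuous and strictly increasing in each variable. Suppose that $x*x=x$, $x*y=y*x$ and $(x*y)*(z*u)=(x*z)*(y*u)$ for all $x,y,z,u\in V$. Then there is a continuous, strictly increasing $\varphi:V\to\R$ with $\varphi(x*y)=\frac12(\varphi(x)+\varphi(y))$.
\end{fact}

\begin{proof}{ of Thm.~\ref{thm:switch}}
\step{1 implies 2.} By Prop.~\ref{prop:upper}, transfer functions are affine in the scale $\varphi$. An affine function of two variables that is constant on a horizontal and on a vertical segment is constant.

\step{2 implies 3.} Let $f,g$ agree as in condition 3, and put $h=m(f,g)$. If $f\ne g$, then by (\ref{eq:test}) there is a point $x$ with $h(x)\ne e$. Choose one that differs from $p$ in as few coordinates as possible. There are at least two such coordinates, say $i$ and $j$. Fix all other inputs at their values in $x$. By minimality, the resulting function of two variables equals $e$ whenever input $i$ is $p_i$ or input $j$ is $p_j$. It is not constant, so it is a switch.

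\medskip\noindent
It remains to show that 3 implies 1. We proceed in four steps.

\step{Step 1: An identity for $m$.}
The transfer functions $m(m(x,z),m(y,z))$ and $m(\alpha(x),\alpha(y))$ of the variables $x,y,z$ agree if $z=e$, and also if $x=y=e$. By condition 3 they are equal. Putting $x=e$ and $z=y$ gives $\alpha(\beta(y))=\beta(\alpha(y))$. We claim that
\begin{equation}\label{eq:medial}
m(m(x,y),m(z,u))=m(m(x,z),m(y,u)).
\end{equation}
If all variables but one are $e$, the left side is $\alpha\alpha(x)$, $\alpha\beta(y)$, $\beta\alpha(z)$ or $\beta\beta(u)$. The right side is $\alpha\alpha(x)$, $\beta\alpha(y)$, $\alpha\beta(z)$ or $\beta\beta(u)$, respectively. So (\ref{eq:medial}) follows from condition 3. Together with (\ref{eq:test}) it yields
\begin{equation}\label{eq:swap}
m(x,y)=m(z,u)\iff m(x,z)=m(y,u).
\end{equation}
The cases $u=y$ and $z=x$ show that $m$ is injective in each variable. By Continuity and Balance, it is strictly increasing in the first variable and strictly decreasing in the second.

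\step{Step 2: The scale.}
The expression $m(z,x)-m(y,z)$ is continuous, strictly increasing in $z$, and strictly decreasing in $x$ and in $y$. Its values at $z=x$ and $z=y$ are negatives of each other. So it has exactly one zero $z=x*y$, which lies between $x$ and $y$. The operation $*$ is strictly increasing in each variable and satisfies $x*x=x$. It is commutative by (\ref{eq:swap}). It is also continuous: if $(x_i,y_i)\to(x,y)$, the points $x_i*y_i$ stay in a compact subinterval of $V$, and each of their limit points is a zero for $(x,y)$.

Let $m$ and $*$ act coordinatewise on pairs. Say that $h:V^2\to V$ \emph{commutes with} $m$ if $h(m(p,q))=m(h(p),h(q))$ for all $p,q\in V^2$. Applying such an $h$ to the equation $m(p*q,p)=m(q,p*q)$ gives
\begin{equation}\label{eq:mid}
h(p*q)=h(p)*h(q).
\end{equation}
By (\ref{eq:medial}), $m$ commutes with $m$. So (\ref{eq:mid}) gives
\begin{equation}\label{eq:jensen}
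m(x*y,z*u)=m(x,z)*m(y,u).
\end{equation}
This equation says in turn that $*$ commutes with $m$. So (\ref{eq:mid}) gives $(x*z)*(y*u)=(x*y)*(z*u)$.

Let $\varphi$ be given by Fact~\ref{fact:aczel}, and subtract a constant so that $\varphi(\nu)=0$. Transporting the semantics along $\varphi$ preserves properness and condition 3. We may therefore assume that $\nu=0$ and that $*$ is the arithmetic mean. Now (\ref{eq:jensen}) says that the continuous function $m$ preserves midpoints, so it is an affine function. By Balance,
\[m(x,y)=e+A(x-y)\quad\text{for some }A>0.\]

\step{Step 3: All transfer functions are affine functions.}
Let $t:V^2\to V$ be a transfer function and $a,b\in V$. The functions $m(t(x,y),t(x,b))$ and $m(t(a,y),t(a,b))$ agree if $x=a$ or $y=b$. By condition 3 they are equal, that is,
\begin{equation}\label{eq:separable}
t(x,y)-t(x,b)=t(a,y)-t(a,b).
\end{equation}
Let $f:V\to V$ be a transfer function. Apply (\ref{eq:separable}) to $t(x,y)=f(m(x,y))$ and $a=b=e$. With $\xi=A(x-e)$ and $\eta=A(e-y)$ we obtain
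\[f(e+\xi+\eta)-f(e+\xi)=f(e+\eta)-f(e)\]
for all sufficiently small $\xi,\eta$. Since $f$ is continuous, it is affine near $e$.

For $w\in J$, this conclusion also applies to $g(x)=m_w(x,e)$ and to $f\circ g$. We have $g(e)=w$, and the slope of $g$ at $e$ is positive by Balance. Hence $f$ is affine near $w$. So $f$ is affine on $J$, and by continuity on $V$.

For a transfer function of several variables, (\ref{eq:separable}) shows that the effect of changing one variable does not depend on any of the others. So up to a constant it is a sum of transfer functions of one variable, and it is affine too.

\step{Step 4: The coefficients.}
For fixed $w,r,s$, the function $F$ is a transfer function. By Step 3 and symmetry it has the form $\lambda+\rho\sum_ix_i-\tau\sum_jy_j$. Setting all variables to $0$ gives $\lambda=w$, by Neutrality and Conservativity. Setting all but one to $0$ shows that $\rho$ and $\tau$ are the coefficients for a single supporter and a single attacker, respectively. So they depend only on $w$. Balance gives $\rho=\tau=:c(w)$, with $c>0$ on $J$. By Continuity, $c$ is continuous, and hence non-negative on $V$. This is (\ref{eq:affine}).
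\end{proof}

\begin{proof}{ of Prop.~\ref{prop:cube}}
Let $\gamma$ be a switch, computed by a box of size $n_0$, with $\gamma(a,\cdot)=\gamma(\cdot,b)=e$ and $\gamma(a',b')\ne e$.

\step{Step 1: A triangular system.}
We construct points $z_j$ and transfer functions $t_j(x,y)$ such that
\begin{equation}\label{eq:triangle}
t_j(z_i,\cdot)\text{ is constantly }e\text{ for }i<j,\qquad t_j(z_j,\cdot)\text{ is not constant.}
\end{equation}
Along the way we construct non-constant continuous functions $f_j$ that take the value $e$ and satisfy $f_j(z_i)=e$ for all $i<j$. We start with the input itself, $f_1(x)=x$.

Let $f_j$ be given. Its range is a non-degenerate interval containing $e$, so it contains values other than $e$ that are arbitrarily close to $e$. Apply Lemma~\ref{lem:detect} to the non-constant function $\gamma(\cdot,b')$ and $p=e$. We obtain $x^*,u\in V$ with $\gamma(m_u(f_j(x^*),e),b')\ne\gamma(u,b')$. Put
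\[t_j(x,y)=m\Bigl(\gamma\bigl(m_u(f_j(x),e),y\bigr),\ \gamma(u,y)\Bigr).\]
Then $t_j(x,y)=e$ if $f_j(x)=e$ or $y=b$, whereas $t_j(x^*,b')\ne e$. In particular $t_j(x^*,\cdot)$ is not constant.

Choose $z_j\ne x^*$ so close to $x^*$ that $t_j(z_j,b')\ne e$ and that Lemma~\ref{lem:detect} applies to $h=t_j(x^*,\cdot)$, $p=x^*$ and $q=z_j$. Now (\ref{eq:triangle}) holds, and there is a $v$ with $t_j(x^*,m_v(z_j,x^*))\ne t_j(x^*,v)$. Put
\[f_{j+1}(x)=m\Bigl(t_j\bigl(x,m_v(z_j,x)\bigr),\ t_j(x,v)\Bigr).\]
For $i<j$ we have $f_{j+1}(z_i)=m(e,e)=e$. Since $m_v(z_j,z_j)=v$, we also have $f_{j+1}(z_j)=e$. Finally $f_{j+1}(x^*)\ne e$, so the construction can continue.

\step{Step 2: The box.}
Since $V$ is connected, there is a point $\theta_j^0$ such that $t_j(z_j,\cdot)$ is not constant on any neighbourhood of it. Put
\begin{align*}
h_j(x)&=m\bigl(t_j(x,\theta_j),t_j(x,\theta_j^0)\bigr),\\
T_\theta(x)&=m\bigl(h_1(x),m(h_2(x),\ldots m(h_r(x),e)\ldots)\bigr).
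\end{align*}
Each $f_j(x)$ is computed once, by an argument that all copies of $t_j$ share. A copy of $t_j$ then needs $2n_0+4$ new arguments. So $f_{j+1}$ needs $4n_0+12$, and so does $h_j$ together with its occurrence of $m$ in $T_\theta$. The innermost $e$ needs one source, and $f_{r+1}$ is not used. Hence the size is at most $Kr$ for $K=8n_0+24$. The weight $\theta_j$ is that of a source, and all arguments outside the copies of $\gamma$ have at most two parents.

By (\ref{eq:triangle}), $h_i(z_j)=e$ for $i>j$. This proves the first claim. If moreover $\theta_i=\theta_i^0$ for all $i<j$, then $h_i(z_j)=e$ for all $i\ne j$, and so $T_\theta(z_j)=\beta^{j-1}(\alpha(h_j(z_j)))$. In this situation (\ref{eq:test}) gives
\begin{equation}\label{eq:edge}
T_\theta(z_j)=e\iff t_j(z_j,\theta_j)=t_j(z_j,\theta_j^0).
\end{equation}

\step{Step 3: The ranges of the weights.}
For $j=r,r-1,\ldots,1$, in this order, we choose $\theta_j^1$, $U_j$ and $\delta_j>0$. Take $\theta_j^1$ with $t_j(z_j,\theta_j^1)\ne t_j(z_j,\theta_j^0)$ and with $|\theta_j^1-\theta_j^0|<\delta_i$ for all $i>j$. This is possible by the choice of $\theta_j^0$.

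Let $\theta_i=\theta_i^0$ for $i<j$. By (\ref{eq:edge}), the values of $T_\theta(z_j)$ for $\theta_j=\theta_j^0$ and $\theta_j=\theta_j^1$ differ. Let $U_j$ be the open middle third of the interval between them. By Continuity, there is a $\delta_j>0$ such that both values stay on their sides of $U_j$ as long as $|\theta_i-\theta_i^0|<\delta_j$ for all $i<j$.

The product $Q$ of the intervals with endpoints $\theta_j^0$ and $\theta_j^1$ satisfies the second claim.
\end{proof}

\begin{proof}{ of Thm.~\ref{thm:circuits}}
Let $R=m(J\times J)$. By Continuity and Balance, this is an interval with $e$ in its interior.

\step{Step 1: A switch for values in $R$.}
By Thm.~\ref{thm:switch} there is a switch $\gamma$; let $a,b,a',b'$ be as in the previous proof. Put
\begin{align*}
\gamma_1(x,y)&=m\bigl(\gamma(m_u(x,e),y),\gamma(u,y)\bigr),\\
\gamma_2(x,y)&=m\bigl(\gamma_1(x,m_v(y,e)),\gamma_1(x,v)\bigr).
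\end{align*}
By Lemma~\ref{lem:detect} for $\gamma(\cdot,b')$, we can choose $u$ and $e''\in R\setminus\{e\}$ with $\gamma_1(e'',b')\ne e$. Since $\gamma_1(e'',b)=e$, the lemma also applies to $\gamma_1(e'',\cdot)$. So we can choose $v$ and $e'\in R\setminus\{e\}$ with $\gamma_2(e'',e')\ne e$. By construction, $\gamma_2(e,\cdot)=\gamma_2(\cdot,e)=e$.

\step{Step 2: Exact amplification.}
Let $X=\{e,e'\}^k$. For $S\subseteq X$, let $[S;u,u']$ be the function on $X$ with value $u'$ on $S$ and value $u$ elsewhere. Call a function on $X$ \emph{realisable} if it is the restriction of a transfer function. Call $S$ \emph{adjustable} if $[S;e,y]$ is realisable for all $y$ in some non-degenerate interval containing $e$. We claim that it is then realisable for all $y\in R$.

Write $y=m(q',q)$ with $q,q'\in J$, and let $I$ be the compact interval between $q$ and $q'$. Choose $y_0\ne e$ such that $[S;e,z]$ is realisable for all $z$ between $e$ and $y_0$. By Balance and compactness, there is an $\eta>0$ such that, for all $u\in I$, the values $m_u(y_0,e)$ and $m_u(e,y_0)$ lie on opposite sides of $u$, at distance at least $\eta$. So every $u'$ with $|u'-u|\le\eta$ equals $m_u(z,e)$ or $m_u(e,z)$ for some $z$ between $e$ and $y_0$. Substituting $[S;e,z]$ for $z$ shows that $[S;u,u']$ is realisable.

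Choose $q=u_0,u_1,\ldots,u_r=q'$ in $I$ with steps of at most $\eta$. Take an argument of weight $e$. Give it $r$ supporters that realise $[S;u_{i-1},u_i]$ for $i=1,\ldots,r$, and $r$ attacking sources of weights $u_0,\ldots,u_{r-1}$. We call these parents a \emph{bundle}. Outside $S$ they cancel in pairs by Neutralisation, and the degree is $e$. On $S$ they cancel except for a supporter of degree $q'$ and an attacker of degree $q$, and the degree is $y$. This proves the claim.

\step{Step 3: Boolean operations.}
The set $S_i=\{x\in X\mid x_i=e'\}$ is adjustable, because $\gamma_2(\theta,x_i)$ realises $[S_i;e,\gamma_2(\theta,e')]$ for every constant $\theta$ between $e$ and $e''$. Let $S$ and $S'$ be adjustable. By Step 2, the following functions are realisable for $y\in R$ and $\theta$ between $e$ and $e''$:
\begin{align*}
m([S;e,y],y)&=[X\setminus S;\,e,\,m(e,y)],\\
\gamma_2([S;e,\theta],[S';e,e'])&=[S\cap S';\,e,\,\gamma_2(\theta,e')].
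\end{align*}
So $X\setminus S$ and $S\cap S'$ are adjustable. By Step 2 with $y=e'$, there are boxes for NOT (take $k=1$) and for AND (take $k=2$). Replacing each gate of a circuit by a copy of one of these two boxes proves the first part.

\step{Step 4: Tables.}
Let $N=2^\kappa$, and regard the given function as an $N\times N$ matrix $M$ of truth values. The first $\kappa$ inputs select a row, and the others select a column. The usual decoder circuits, which have $O(N)$ gates, compute truth values $\mathit{row}_1,\ldots,\mathit{row}_N$ and $\mathit{col}_1,\ldots,\mathit{col}_N$ that indicate the selection.

Attach to each $\mathit{row}_i$ a copy of the bundle from Step 2 for $k=1$, $S=\{e'\}$ and $y=e'$, together with the arguments that compute it. Each copy has constant size. For every column $j$, add one argument $o_j$ of weight $e$ whose parents are the members of all bundles $i$ for which $M_{ij}$ is true. Every bundle other than that of the selected row cancels completely. So $o_j$ has degree $e'$ if the entry of $M$ in the selected row and column $j$ is true, and degree $e$ otherwise. The desired output is $\bigvee_j(o_j\wedge \mathit{col}_j)$, which takes $O(N)$ further gates.

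Both constructions use only the weight $e$ and the weights in three fixed boxes. Let $W$ consist of these and $e'$.
\end{proof}

\end{document}
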